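# How Much Does Grouping Raise Algebraic Connectivity? A Cubic Law for Non-Complete Graph Powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis of Distributed Random Grouping (DRG) by Chen, Pandurangan and Xu involves the ratio $\alpha=a(G^2)/a(G)$. Here $a(\cdot)$ is the algebraic connectivity, and $G^k$ joins the nodes of the network $G$ that are at most $k$ hops apart. We ask how large such ratios must be on an arbitrary topology. We prove that every connected graph of diameter greater than $k$ satisfies $a(G^k)\ge (k/80)^3a(G)$, and that its isoperimetric number grows by a factor of at least $(k/80)^2$. Both exponents are optimal, and nothing is assumed about degrees or volume growth. For the square, we prove $\alpha\ge(1+\sqrt2)/2$ on every connected graph of diameter at least three. This constant cannot be replaced by any number above 2, and we leave its best value open.

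**Index Terms**

Algebraic connectivity, Graph powers, Isoperimetric number, Distributed averaging, Sensor networks.

## I. INTRODUCTION

In the DRG algorithm [1], randomly chosen leaders average the values held in their neighborhoods. Two nodes can therefore interact whenever they have a common neighbor. The analysis in [1] records this in an auxiliary graph $H$, which is the square $G^2$ of the network. Its bound on the convergence rate is proportional to $(1+\alpha)a(G)$, where $\alpha=a(H)/a(G)$. All that is proved there about this parameter is $\alpha\ge1$, which holds because $H$ contains $G$.

Must the auxiliary edges help at all? If groups have radius $r$, so that the auxiliary graph is $G^{2r}$, how fast must the benefit grow with $r$?

Counting edges does not answer these questions. Squaring a ring of large cliques joined by single links adds only a vanishing fraction of new edges. In a bipartite graph, no new edge crosses the bipartition. Nor does the spectrum of $G$ determine that of $G^k$ in general. The one obvious obstruction is saturation, since nothing more is gained once the power is complete.

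We show that saturation is the only obstruction. Until it occurs, squaring gains an absolute constant factor, and the $k$-th power gains a factor $\Omega(k^3)$. Thus, up to a constant, no network benefits less from $k$-hop interaction than a cycle does.

## II. RELATED WORK AND COMPARISON

Jin and Murray [2] proposed multi-hop relaying to raise the algebraic connectivity of a consensus network without changing its physical links. Afshari [3] proved $a(G^2)\le n\,a(G)$ for graphs with $n$ nodes, and upper bounds for higher powers appear in [4]. Our inequalities go in the opposite direction. We know of no earlier lower bound on $a(G^k)/a(G)$ that exceeds 1 by a fixed amount on all connected graphs of diameter greater than $k$.

The closest lower bounds are those of Abiad et al. [5]. They bound the isoperimetric number of a power of a *regular* graph in terms of the eigenvalues and the largest off-diagonal entry of a polynomial in the adjacency matrix. On particular structured graphs their bounds can be exact, and hence better than ours. Our bounds apply to irregular graphs and need no walk counts. Kwok and Lau [6] study powers of the lazy random walk matrix. That is a weighted problem, in which small expansion grows by a factor $\Omega(\sqrt k)$.

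Hegarty [7] and Pokrovskiy [8], motivated by the Cauchy–Davenport theorem, studied how the *number of edges* of a regular graph grows under powers. The guaranteed growth is linear in $k$. Our results are spectral counterparts that do not require regularity.

Chen, Li and Wang [9, Theorem 5.2] proved $a(G)\le 3456\,n/D^3$ for connected graphs of diameter $D$. Up to the constant, this follows from the case $k=D-1$ of our Theorem 2. Our Lemma 8 is a local form of their bound and, like it, uses test functions that are constant on distance layers.

Three of our tools have a history. Smoothing is a standard way to compare Laplacians at different scales under geometric assumptions; see [10]. Averaging over a range of radii is familiar from work on Yu's property A [11]. Lemma 11 applies Garland's method, in the style of [12]. The ingredients that free the argument from degree and growth assumptions are Lemmas 4, 5, 9 and 10.

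## III. OVERVIEW

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes. We write $B_r(v)$ for the ball of radius $r$ about $v$, and $N[v]=B_1(v)$. The Laplacian $\mathcal L_G$ has eigenvalues $0=\lambda_1(G)<\lambda_2(G)\le\dots\le\lambda_n(G)$. We put

$$a=a(G)=\lambda_2(G),\qquad h=h(G)=\min_{0<|S|\le n/2}\frac{|E(S,V\setminus S)|}{|S|}.$$

To prove the cubic law, we turn a vector that varies little along the edges of $G^k$ into a nearby vector that varies much less along the edges of $G$. Averaging over balls of $\Theta(k)$ different radii gains a factor $k^2$, because different radii make exactly orthogonal contributions. The remaining factor $k$ is available at nodes whose degree is an $O(1/k)$ fraction of the surrounding ball. We give length zero to the links between all other nodes, and show that this distorts the balls only by a constant factor in radius.

The square needs a different argument. There the spectral gap itself supplies edge weights with bounded row sums, and these let us control one-hop differences by two-hop differences.

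Section IV describes the smoothing procedure, and Section V states and proves the results. Section VI discusses consequences for averaging, and Section VII concludes.

## IV. THE SMOOTHING PROCEDURE

Let $k\ge48$, $m=\lfloor k/48\rfloor$ and $R=12m+1$. For a nonempty set $X$, let $u_X=\mathbf 1_X/|X|$. The following procedure maps $f\in\mathbb R^V$ linearly to $Tf$. It is used only in the analysis.

> **Alg: Smoothing at scale $k$**
>
> 1. Call a node $v$ *heavy* if $m|N[v]|>|B_R(v)|$, and *light* otherwise.
> 2. Give an edge length 0 if both its ends are heavy, and length 1 otherwise. Let $\delta$ be the resulting shortest-path pseudometric, and put $C_r(v)=\{x:\delta(v,x)\le r\}$.
> 3. Put $\displaystyle \mu_v=\frac1{12m}\sum_{r=R+1}^{R+12m}u_{C_r(v)}$ and $\displaystyle Tf(v)=\sum_x\mu_v(x)f(x)$.

Note that $B_r(v)\subseteq C_r(v)$. Two parameters govern the procedure:

$$W=\min_v|B_R(v)|,\qquad g=\max\Big\{m,\ \min_v\frac{|B_R(v)|}{|N[v]|}\Big\}.$$

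Every light node $v$ satisfies $|N[v]|\le|B_R(v)|/g$.

## V. ANALYSIS

**Definition 1:** For $f\in\mathbb R^V$ with mean $\bar f$, the potential, energy and variation of $f$ are

$$\phi(f)=\sum_v(f(v)-\bar f)^2,\quad \mathcal E_G(f)=\sum_{vw\in E}(f(v)-f(w))^2,\quad \mathcal D_G(f)=\sum_{vw\in E}|f(v)-f(w)|.$$

We use the standard inequalities

$$\mathcal E_G(f)\ge a\,\phi(f),\qquad \mathcal D_G(f)\ge h\min_{c\in\mathbb R}\|f-c\|_1. \tag{1}$$

The first is the Courant–Fischer theorem. The second follows by integrating over the level sets of $f$, with $c$ a median. We also use Fiedler's bound [13]: the algebraic connectivity of a non-complete graph is at most its minimum degree.

Our main results are the following two theorems.

**Theorem 2:** Let $k\ge1$, and let $G$ be connected with diameter greater than $k$. Then

$$a(G^k)\ge(k/80)^3\,a(G)\qquad\text{and}\qquad h(G^k)\ge(k/80)^2\,h(G).$$

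**Theorem 3:** Let $G$ be connected and $\alpha=a(G^2)/a(G)$. Then

$$\alpha\ge1+\frac14\Big(1-\frac an\Big).$$

If $G$ has diameter at least three, then also $\alpha\ge n/(n-a)$ and $\alpha\ge(1+\sqrt2)/2$.

### A. Proof of Theorem 2

Until the end of Proposition 7 we assume $k\ge48$ and use the notation of Section IV. We first show that edges of length zero do not enlarge the balls too much.

**Lemma 4:** For every node $v$, $C_{24m+2}(v)\subseteq B_k(v)$.

*Proof:* Fix a node $y$. We claim that at most $3(m-1)$ of the spheres of radii $1,\dots,6m$ about $y$ contain a heavy node.

Otherwise, $m$ such spheres have radii congruent modulo 3. Choose a heavy node in each. The chosen nodes have pairwise distances between $3$ and $12m$. Let $x$ be one of least degree among them. Their closed neighborhoods are disjoint and lie in $B_R(x)$, so $|B_R(x)|\ge m|N[x]|$. This contradicts the heaviness of $x$.

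Now follow a walk from $y$ until it first reaches distance $6m$ from $y$. The step on which it first enters a sphere with no heavy node has length 1. By the claim, this part of the walk has length at least $3m+3$.

A walk whose ends are at distance at least $48m$ contains eight consecutive parts of this kind, each centered at the end of the previous one. Its length is therefore at least $24m+24$. Since $48m\le k$, the lemma follows. ∎

The next lemma gives the orthogonality between radii.

**Lemma 5:** Let $X_1,\dots,X_\ell$ and $Y_1,\dots,Y_\ell$ be finite sets with $X_1\cap Y_1\ne\emptyset$ and $X_r\cup Y_r\subseteq X_{r+1}\cap Y_{r+1}$ for $r<\ell$. Then $\Delta=\sum_r(u_{X_r}-u_{Y_r})$ satisfies

$$\|\Delta\|_2^2\le\frac1{|X_1\cap Y_1|},\qquad \|\Delta\|_\infty\le\frac2{|X_1\cap Y_1|}.$$

*Proof:* Put $\Delta_r=u_{X_r}-u_{Y_r}$, $I_r=|X_r\cap Y_r|$ and $U_r=|X_r\cup Y_r|$. If $s<r$, then $\Delta_r$ is constant on the support of $\Delta_s$, and $\Delta_s$ sums to zero. Hence the $\Delta_r$ are pairwise orthogonal.

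The sizes $|X_r|$ and $|Y_r|$ lie in $[I_r,U_r]$ and add up to $I_r+U_r$, so their product is at least $I_rU_r$. Thus

$$\|\Delta_r\|_2^2=\frac{U_r-I_r}{|X_r||Y_r|}\le\frac1{I_r}-\frac1{U_r}.$$

Since $U_r\le I_{r+1}$, these bounds sum to at most $1/I_1$.

For the second inequality, fix $x$. For at most one $r$, the point $x$ lies in exactly one of $X_r,Y_r$, and then $|\Delta_r(x)|\le1/I_1$. For every other $r$ we have $|\Delta_r(x)|\le1/I_r-1/U_r$. Summing over $r$ finishes the proof. ∎

**Lemma 6:** For every $f\in\mathbb R^V$,

$$\mathcal E_G(Tf)\le\frac{\mathcal E_{G^k}(f)}{72m^2g},\qquad \|f-Tf\|_2^2\le\frac{2\,\mathcal E_{G^k}(f)}W, \tag{2}$$

$$\mathcal D_G(Tf)\le\frac{\mathcal D_{G^k}(f)}{3mg},\qquad \|f-Tf\|_1\le\frac{2\,\mathcal D_{G^k}(f)}W. \tag{3}$$

*Proof:* For $p=1,2$, let $F_p(v)=\sum_{x\in B_k(v)}|f(x)-f(v)|^p$. Then $\sum_vF_2(v)=2\mathcal E_{G^k}(f)$ and $\sum_vF_1(v)=2\mathcal D_{G^k}(f)$.

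Consider an edge $vw$. If both ends are heavy, then $\delta(v,w)=0$, so $Tf(v)=Tf(w)$. Otherwise, charge the edge to a light end $v$.

Since $\delta(v,w)\le1$, the sets $C_r(v)$ and $C_r(w)$ for $R+1\le r\le R+12m$ satisfy the hypothesis of Lemma 5. Their first intersection contains $B_R(v)$. All of them lie in $C_{24m+2}(v)$, and hence in $B_k(v)$ by Lemma 4. Moreover,

$$Tf(v)-Tf(w)=\sum_x(\mu_v(x)-\mu_w(x))(f(x)-f(v)).$$

Lemma 5 and Hölder's inequality now give

$$|Tf(v)-Tf(w)|^2\le\frac{F_2(v)}{144m^2|B_R(v)|},\qquad |Tf(v)-Tf(w)|\le\frac{F_1(v)}{6m|B_R(v)|}.$$

At most $|B_R(v)|/g$ edges are charged to $v$. Summing over $v$ proves the first inequalities in (2) and (3).

Finally, $\mu_v$ is a probability vector supported in $B_k(v)$, with entries at most $1/W$. Jensen's inequality gives $|f(v)-Tf(v)|^p\le F_p(v)/W$. Summing over $v$ proves the other two inequalities. ∎

Lemma 6 controls the whole spectrum of $G^k$.

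**Proposition 7:** For connected $G$, $k\ge48$ and $2\le i\le n$,

$$\frac1{\sqrt{\lambda_i(G^k)}}\le\frac1{\sqrt{72m^2g\,\lambda_i(G)}}+\sqrt{\frac2W}.$$

*Proof:* By counting dimensions, the span of the first $i$ eigenvectors of $G^k$ contains a unit vector $f$ such that $Tf$ is orthogonal to the first $i-1$ eigenvectors of $G$. Then $\mathcal E_{G^k}(f)\le\lambda_i(G^k)$ and $\|Tf\|_2^2\le\mathcal E_G(Tf)/\lambda_i(G)$. Apply (2) to the inequality $1\le\|Tf\|_2+\|f-Tf\|_2$. ∎

It remains to bound $W$ from below.

**Lemma 8:** If $r\ge1$ and $|B_r(v)|\le n/2$, then $|B_r(v)|\ge ar^3/200$ and $|B_r(v)|\ge hr^2/9$.

*Proof:* Let $b_i=|B_i(v)|$, and let $n_i$ be the size of the sphere of radius $i$ about $v$. The hypothesis implies that $G$ is not complete and that $n_0,\dots,n_r>0$. In particular $b_1\ge a$ and $b_1\ge h$.

We prove the first bound by induction on $r$. For $r\ge2$, put $s=\lfloor r/2\rfloor$ and $t=r-s$. Let $f$ be constant on each sphere, equal to 1 on $B_s(v)$, and equal to 0 outside $B_{r-1}(v)$. For $s\le i<r$, let its drop from sphere $i$ to sphere $i+1$ be proportional to $1/(n_in_{i+1})$. At most $n_in_{i+1}$ edges join these spheres, so

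$$\mathcal E_G(f)\le\Big(\sum_{i=s}^{r-1}\frac1{n_in_{i+1}}\Big)^{-1}\le\frac{b_r^2}{t^3}.$$

The last step uses $\sum_{i=s}^{r-1}\sqrt{n_in_{i+1}}\le b_r$ and the convexity of $x^{-2}$.

The support of $f$ has at most $n/2$ nodes, so $\phi(f)\ge\|f\|_2^2/2\ge b_s/2$. By (1), the induction hypothesis and $st\ge2r^2/9$,

$$b_r^2\ge\frac{at^3b_s}2\ge\frac{a^2(st)^3}{400}\ge\frac{a^2r^6}{36450}\ge\Big(\frac{ar^3}{200}\Big)^2.$$

For the second bound, let $1\le i<r$. Counting the edges that leave $B_i(v)$ gives $hb_i\le n_in_{i+1}\le(b_{i+1}-b_{i-1})^2/4$. Hence

$$b_{i+1}\ge b_{i-1}+2\sqrt{hb_{i-1}}.$$

Since $y^2+2y\ge(y+2/3)^2$ for $y\ge1$, induction from $b_1\ge h$ gives $b_j\ge h(j+2)^2/9$ for all odd $j\le r$. Take the largest such $j$. ∎

*Proof of Theorem 2:* For $k<48$, both inequalities hold because $G^k$ contains $G$.

Let $k\ge48$. The diameter exceeds $2R$, so there are two disjoint balls of radius $R$, and $W\le n/2$. Lemma 8, applied to a smallest such ball, gives $W\ge8m^3a$ and $W\ge16m^2h$.

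Since $g\ge m$, Proposition 7 with $i=2$ yields

$$a(G^k)\ge\Big(\frac1{\sqrt{72}}+\frac12\Big)^{-2}m^3a\ge2m^3a.$$

Next, let $S$ attain $h(G^k)$ and put $f=\mathbf 1_S$. By (1) and (3),

$$|S|=\min_c\|f-c\|_1\le\|f-Tf\|_1+\frac{\mathcal D_G(Tf)}h\le\Big(\frac18+\frac13\Big)\frac{h(G^k)\,|S|}{m^2h}.$$

Thus $h(G^k)\ge2m^2h$. Finally, $k/80<0.6(m+1)\le1.2m$ and $1.2^3<2$. ∎

### B. Proof of Theorem 3

Write $H=G^2$. If $G$ is complete, then $a=n$ and there is nothing to prove. Assume that it is not, and put $\kappa=n/(n-a)$. For adjacent nodes $x,w$, define

$$s(x)=|N[x]|-a,\qquad P(x,w)=N[w]\setminus N[x],$$

$$z(x,w)=s(x)+|P(x,w)|=|N[x]\cup N[w]|-a.$$

The function $z$ is symmetric, and $s(x)>0$ by Fiedler's bound. The spectral gap forces the weights $1/z$ to have small row sums.

**Lemma 9:** For every node $x$, $\ \sum_{w\sim x}1/z(x,w)\le\kappa$.

*Proof:* Let $u(w)=1/z(x,w)$ for $w\sim x$, and $u=0$ elsewhere. Put $t=\sum_wu(w)$. Completing $N[x]$ to a clique cannot lower the energy, so

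$$a\Big(\|u\|_2^2-\frac{t^2}n\Big)\le\mathcal E_G(u)\le\sum_{w\sim x}|N[x]\cup N[w]|\,u(w)^2-t^2.$$

Rearranging gives $t^2/\kappa\le\sum_{w\sim x}z(x,w)u(w)^2=t$. ∎

**Lemma 10:** For every $f\in\mathbb R^V$, $\ \mathcal E_H(f)\ge a\,\phi(f)+\mathcal E_G(f)/(4\kappa)$.

*Proof:* The matrix $Q=\mathcal L_G-a(I-\mathbf 1\mathbf 1^T/n)$ is positive semidefinite. A *flow* is an antisymmetric function on ordered pairs of adjacent nodes. Inner products of flows are sums over unordered edges. We use the same convention for antisymmetric functions on pairs at distance two.

Let $u\in\mathbb R^V$, and let $\chi$ be antisymmetric on pairs at distance two. Define a flow $\Lambda(u,\chi)$ by

$$\Lambda(u,\chi)(x,w)=\frac{\Phi(x,w)-\Phi(w,x)}{z(x,w)},\qquad \Phi(x,w)=s(x)u(x)+\sum_{y\in P(x,w)}\big(u(y)+\chi(x,y)\big).$$

We have $(Qu)(x)=s(x)u(x)-\sum_{y\in N[x]}u(y)+a\bar u$. Therefore the terms of $\Phi(x,w)-\Phi(w,x)$ that involve $u$ add up to $(Qu)(x)-(Qu)(w)$.

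For a flow $\theta$, a node $x$, and a node $y$ at distance two from $x$, put

$$\rho_\theta(x)=\sum_{w\sim x}\frac{\theta(x,w)}{z(x,w)},\qquad \tau_\theta(x,y)=\sum_{w\sim x,\ w\sim y}\frac{\theta(x,w)}{z(x,w)},\qquad \sigma_\theta(x,y)=\tau_\theta(x,y)-\tau_\theta(y,x).$$

Exchanging the order of summation gives

$$\langle\theta,\Lambda(u,\chi)\rangle=\rho_\theta^TQu+\langle\sigma_\theta,\chi\rangle. \tag{4}$$

By (4), the linear operator $M\theta=\Lambda(\rho_\theta,\sigma_\theta)$ on flows is symmetric. We bound its eigenvalues through the maximum norm.

Suppose $\|\theta\|_\infty\le1$. By Lemma 9, every partial sum of the terms defining $\rho_\theta(x)$ has absolute value at most $\kappa$. For $u=\rho_\theta$ and $\chi=\sigma_\theta$, the quantity

$$u(y)+\chi(x,y)=\tau_\theta(x,y)+\big(\rho_\theta(y)-\tau_\theta(y,x)\big)$$

consists of two such partial sums, one at $x$ and one at $y$. Hence $|\Phi(x,w)|\le2\kappa z(x,w)$ and $\|M\theta\|_\infty\le4\kappa$. All eigenvalues of $M$ are thus at most $4\kappa$, and every flow satisfies

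$$\rho_\theta^TQ\rho_\theta+\|\sigma_\theta\|_2^2=\langle\theta,M\theta\rangle\le4\kappa\|\theta\|_2^2. \tag{5}$$

Now take $\theta(x,w)=f(x)-f(w)$, $u=f$ and $\chi(x,y)=f(x)-f(y)$. Then $\Phi(x,w)=z(x,w)f(x)$, so $\Lambda(f,\chi)=\theta$. By (4), the Cauchy–Schwarz inequality and (5),

$$\mathcal E_G(f)^2=\big(\rho_\theta^TQf+\langle\sigma_\theta,\chi\rangle\big)^2\le4\kappa\,\mathcal E_G(f)\,\big(f^TQf+\|\chi\|_2^2\big).$$

The last factor is nonnegative and equals $\mathcal E_H(f)-a\phi(f)$. ∎

Lemma 10 weakens as $a/n$ grows. The next bound strengthens.

**Lemma 11:** If $G$ has diameter at least three, then $a(H)\ge\kappa a$.

*Proof:* Let $f\perp\mathbf 1$ be a unit eigenvector of $\mathcal L_H$ for $\lambda=a(H)$. Since $H$ is not complete, $\nu=n-\lambda$ is positive. Put $\psi(x,y)=f(x)-f(y)$ if $\mathrm{dist}(x,y)\ge3$, and $\psi(x,y)=0$ otherwise.

The vector $f$ is a Laplacian eigenvector of the complement of $H$, with eigenvalue $\nu$. Hence

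$$\sum_y\psi(x,y)=\nu f(x),\qquad \sum_{\{x,y\}}\psi(x,y)^2=\nu.$$

Applying (1) to each row $\psi(x,\cdot)$ and summing, we get

$$\sum_x\sum_{yw\in E}(\psi(x,y)-\psi(x,w))^2\ge a\Big(2\nu-\frac{\nu^2}n\Big)=a\nu\Big(1+\frac\lambda n\Big). \tag{6}$$

Terms with $x\in\{y,w\}$ vanish. Group the other terms by the triple $\{x,y,w\}$. If a triple spans at least two edges of $G$, then $\psi$ vanishes on it. If it spans exactly one edge, it contributes $(\psi(x,y)+\psi(y,w)+\psi(w,x))^2$. If it spans no edge, it contributes nothing. The left side of (6) is therefore at most

$$\sum_{\{x,y,w\}}(\psi(x,y)+\psi(y,w)+\psi(w,x))^2=n\sum_{\{x,y\}}\psi(x,y)^2-\sum_x\Big(\sum_y\psi(x,y)\Big)^2=\nu\lambda,$$

where the first equality follows by expanding the squares. Thus $\lambda\ge a(1+\lambda/n)$, which is the claim. ∎

*Proof of Theorem 3:* Lemma 10 and (1) give $\alpha-1\ge1/(4\kappa)$. If the diameter is at least three, Lemma 11 gives $\alpha\ge\kappa$. Multiplying, $\alpha(\alpha-1)\ge1/4$, so $\alpha\ge(1+\sqrt2)/2$. ∎

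### C. Discussion of the bounds

*The exponents in Theorem 2 are optimal.* Let $G$ be a cycle with $n\ge2k+2$ nodes. Since $|\sin jx|\le j|\sin x|$,

$$a(G^k)\le\sum_{j=1}^k4\sin^2\frac{\pi j}n\le\frac{k(k+1)(2k+1)}6\,a(G).$$

Cutting the cycle in half gives $h(G^k)\le\frac12k(k+1)h(G)$.

*Faster growth gives more.* On a torus grid of fixed dimension $D$ and side $L\ge k\ge48$, both $g$ and $W$ are $\Theta(k^D)$, and $a=\Theta(L^{-2})$. Proposition 7 gives $a(G^k)=\Omega(k^{D+2})\,a(G)$. A Fourier mode in one coordinate shows that this order is correct.

*Small powers.* We have not optimized the constant 80, and for $k\le80$ Theorem 2 says no more than monotonicity. Iterating Theorem 3 gives a gain in that range: $a(G^{2^j})\ge((1+\sqrt2)/2)^ja(G)$ whenever the diameter exceeds $2^j$.

*The constant for squares is at most 2.* Let $G$ be $d$-regular and bipartite. The vector equal to $\pm1$ on the two sides has no energy on the new edges of $H$, so $a(H)\le2d$. Two choices of $G$ are informative.

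- For $q\ge3$, the graph $K_{q,q}$ minus a perfect matching has diameter three, $d=q-1$ and $a=q-2$. Both $\alpha$ and $n/(n-a)$ tend to 2, so Lemma 11 is asymptotically exact on this family.
- Bipartite Ramanujan graphs, which have $a\ge d-2\sqrt{d-1}$, exist with arbitrarily many nodes for every $d\ge3$ [14]. Thus $\alpha\le2+O(d^{-1/2})$ is possible with arbitrarily large diameter and $a/n\to0$. In particular, the coefficient $1/4$ in Theorem 3 cannot be raised above 1.

## VI. PRACTICAL CONSIDERATIONS

For DRG itself, Theorem 3 shows that $\alpha>1$ exactly when the network is not complete. On networks of diameter at least three, it raises the guaranteed value of the factor $1+\alpha$ in [1] from 2 to more than 2.2. No guarantee for all such networks can exceed 3.

With groups of radius $r$ and diameter greater than $2r$, the auxiliary graph has algebraic connectivity at least $(r/40)^3a(G)$. Larger groups also cost more and collide more often, so this fact alone does not imply a faster protocol.

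For pairwise gossip the costs can be compared directly. Suppose that each step averages the two ends of a uniformly random edge of $G^k$, using at most $2k$ transmissions. The expected potential drops by $\mathcal E_{G^k}(f)/(2|E(G^k)|)$. If the diameter exceeds $k$, Theorem 2 shows that it falls from $\phi_0$ to $\varepsilon^2\le\phi_0/2$ within

$$O\Big(\frac{|E(G^k)|}{k^2\,a(G)}\log\frac{\phi_0}{\varepsilon^2}\Big)$$

transmissions. For $k=1$ this order is attained when the initial vector is an eigenvector for $a(G)$. Hence $k$-hop gossip saves a factor $\Omega(k)$ in worst-case transmissions whenever the diameter exceeds $k$ and $|E(G^k)|=O(k|E|)$, however uneven the node density is.

## VII. CONCLUSION

Until a power of a connected graph becomes complete, its algebraic connectivity grows at least cubically and its isoperimetric number at least quadratically, up to absolute constants. Neither exponent can be improved.

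For the parameter $\alpha$ of DRG, the infimum over connected graphs of diameter at least three lies between $(1+\sqrt2)/2$ and 2. We have not determined it. We conjecture that it equals 2, that is, that every connected graph satisfies $a(G^2)\ge\min\{n,\,2a(G)\}$.
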